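# When Moment-Constrained Alignment Works: Optimal Recovery at High Noise and a Classification of Finite Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moment-constrained alignment (MCA) estimates a signal from noisy shifted copies by alternating template alignment with a reset of the power spectrum. We determine when this unmodified algorithm works at high noise. Suppose that the shifts form a finite abelian group, the signal has non-vanishing Fourier coefficients, and the noise level $\tau$ is large enough. Given $N\gtrsim\tau^6$ samples and a bounded number of random starts, MCA then attains error $O(\tau^3/\sqrt N)$, the optimal rate for cyclic shifts. Near the signal it reaches a fixed accuracy in order $\tau^3$ iterations, whereas expectation–maximization needs order $\tau^4$. The constants depend on the group, the range of the Fourier magnitudes and the confidence level. In contrast, for each fixed noise level and every large enough length, there is an open set of signals that are not even local minimizers of their own expected loss. This disproves a conjecture of Shahverdi, Ström and Andén. For signals on a general finite group, MCA is generically consistent at high noise if and only if the group is abelian or $Q_8\times\mathbb Z_2^n$. Its direct analog in a bandlimited model of cryo-EM fails at high noise for an open set of volumes, and for almost all volumes when there are enough radial shells.

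## 1. Introduction

In *multireference alignment* (MRA), one tries to recover a signal from noisy copies of it, each moved by an unknown element of a group. The problem is studied mainly as a model for cryo-electron microscopy (cryo-EM), where the signal is a molecule, the group consists of rotations, and the noise is very strong.

Let $G$ be a finite group of order $L\ge3$, acting on signals $x\in\mathbb R^G$ by $(gx)[h]=x[g^{-1}h]$. We observe

$$\xi_i=g_ix+\tau\epsilon_i,\qquad i=1,\dots,N,\tag{1.1}$$

where the $\epsilon_i$ are iid standard Gaussian vectors, independent of the unknown shifts $g_i$. The classical case is $G=\mathbb Z_L$. There, at high noise, any estimator needs order $\tau^6/\delta^2$ samples to guarantee a small error $\delta$, even if the Fourier coefficients of $x$ are bounded away from zero [2, Theorem 1].

**Aligning Methods.** These methods assign one shift to each observation and then average. At high noise the assigned shifts are nearly uninformative, and the resulting least-squares estimator is inconsistent [3, 4]. Even pure noise, once aligned and averaged, reproduces the Fourier phases of the template [5].

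Shahverdi, Ström and Andén [1] proposed to restrict the template to signals with the correct power spectrum. They called the resulting iteration *moment-constrained alignment* (MCA) and found it accurate and fast in experiments. For odd $L$, they showed that $x$ is a critical point of the expected loss, and a local minimizer when it is a sinusoid. They conjectured that it is always the global minimizer. They posed two main problems: to prove consistency for generic signals, and to carry the method over to cryo-EM.

**Non-aligning Methods.** The known estimators with optimal sample complexity avoid assigning shifts. They use the third moment, or bispectrum [2, 6], or an expansion of the marginal likelihood [7]. At high noise, the likelihood itself reduces to moment matching [9, 10]. It is usually maximized by expectation–maximization (EM), which needs order $\tau^4$ iterations to reach a fixed accuracy, even near the signal and with infinite data [8].

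In this work, we address both problems from [1] without altering the loss or the iteration.

1. *MCA attains the optimal rate at high noise.* Let $G$ be abelian, let $x$ have non-vanishing Fourier coefficients, and let $\tau$ be large enough. Then the shifts of $x$ are the only global minimizers of the expected loss (Theorem 3.3). With $N\gtrsim\tau^6$ samples and a bounded number of random starts, MCA has error $O(\tau^3/\sqrt N)$. Its local convergence time is of order $\tau^3$, a factor $\tau$ below that of EM (Theorem 4.1).
2. *Generic consistency is false at a fixed noise level.* For every $\tau>0$ and all large $L$, there is an open set of signals on $\mathbb Z_L$ that are not local minimizers of their own loss (Theorem 3.4).
3. *The method is essentially confined to commutative groups.* In the model (1.1), generic consistency at high noise holds exactly for abelian groups and for $Q_8\times\mathbb Z_2^n$, where $Q_8$ is the quaternion group (Theorem 5.1). The direct cryo-EM analog fails at high noise on an open set of volumes, which has full measure when there are enough radial shells (Theorem 5.4).

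Expanding in $1/\tau$ is a familiar device for the likelihood [9, 10], where the signs of the relevant terms are explicit. For hard alignment the coefficients are Gaussian integrals over polyhedral cones, and their signs are the whole difficulty. Our main tool is an identity that writes each third-order coefficient as a sum of squared determinants, weighted by the density of a three-way tie between shifts (Proposition 3.2). It shows that MCA implicitly fits the bispectrum with positive weights.

Section 2 fixes notation and compares the empirical and expected losses. Section 3 studies the expected loss, and Section 4 the iteration on finite data. Section 5 treats noncommutative groups and cryo-EM. Three technical proofs are given in the appendices.

## 2. Preliminary Results

We regard a signal as an element $x=\sum_gx[g]\,g$ of the group algebra $\mathbb R[G]$, with the Euclidean inner product and the involution $x^*[g]=x[g^{-1}]$. Shifts are then left multiplications, $\langle ab,y\rangle=\langle a,yb^*\rangle$, and the autocorrelation of $x$ is $x^*x$. Errors are measured by $d(z,x)=\min_g\|z-gx\|$.

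The mean of $x$ is easy to estimate and has no effect on alignment. We therefore work in the ideal $V$ of mean-zero signals, which is an algebra with unit $1_V=1-L^{-1}\sum_gg$. We call a signal *regular* if it is invertible in $V$. The regular signals form an open set $V^\times$ of full measure, and each has $L$ distinct shifts. For $x\in V^\times$, the *phase manifold* is

$$\mathcal M_x=\{z\in V: z^*z=x^*x\}=\{vx: v\in V,\ v^*v=1_V\}.$$

For abelian $G$, we use the unitary Fourier transform $\hat y[\chi]=L^{-1/2}\sum_gy[g]\overline{\chi(g)}$, indexed by characters. It satisfies $\widehat{gy}[\chi]=\overline{\chi(g)}\hat y[\chi]$. In this case $x\in V$ is regular exactly when $\hat x[\chi]\ne0$ for all $\chi\neq1$, and $\mathcal M_x$ consists of the signals with the same Fourier magnitudes as $x$.

The letters $c$ and $C$ denote positive constants that may change from line to line.

### 2.1. Alignment and the Loss

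Following [1], let $\sigma(z;y)=g^{-1}y$, where $g$ maximizes $\langle gz,y\rangle$. Ties may be broken arbitrarily. For the data $\mathcal X_N=\{\xi_1,\dots,\xi_N\}$, put

$$\bar\sigma(z;\mathcal X_N)=\frac1N\sum_i\sigma(z;\xi_i),\qquad \mathcal L(z;\mathcal X_N)=\frac1{2N}\sum_i\|z-\sigma(z;\xi_i)\|^2 .$$

Their expectations are written $\bar\sigma(z;x,\tau)$ and $\mathcal L(z;x,\tau)$. Shifting an observation does not change its possible alignments, so we may assume $g_i=1$ for all $i$.

Up to constants, the two losses equal $\frac12\|z\|^2-F_N(z)$ and $\frac12\|z\|^2-F(z)$, where

$$F_N(z)=\frac1N\sum_i\max_g\langle gz,\xi_i\rangle,\qquad F(z)=\mathbb E\max_g\langle gz,x+\tau\epsilon\rangle .$$

If $z$ has distinct shifts, the maximizer is almost surely unique. Dominated convergence then gives $\nabla F(z)=\bar\sigma(z;x,\tau)$, as in [1].

**Definition 2.1.** MCA is *consistent at* $(x,\tau)$ if the global minimizers of $\mathcal L(\cdot\,;x,\tau)$ on $\mathcal M_x$ are exactly the shifts of $x$.

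### 2.2. Convergence to the Infinite-Data Limit

The iterates of MCA depend on the data, so we need a bound that holds for all templates at once. The proof is in Appendix A.

**Lemma 2.2.** *Let $D_N$ be the supremum of $\|\bar\sigma(z;\mathcal X_N)-\bar\sigma(z;x,\tau)\|$ over all $z\in V^\times$ and all ways of breaking ties. Then $\mathbb ED_N\le C(\|x\|+\tau)/\sqrt N$, where $C$ depends only on $L$. Moreover,*

$$|(F_N-F)(z)-(F_N-F)(z')|\le D_N\,d(z,z')\qquad\text{for all }z,z'\in V .$$

## 3. Phase Recovery

We first express the derivatives of the expected loss through ties between shifts. We then deduce consistency at high noise, and show that it can fail at a prescribed noise level.

### 3.1. Properties of the Expected Loss Function

Let $z\in V^\times$. The correlations $\langle gz,x+\tau\epsilon\rangle$ are the entries of $\mu_z+\tau W$, where $\mu_z=xz^*$ and $W=\epsilon z^*$. The Gaussian vector $W$ is nondegenerate on $V$, and

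$$\operatorname{Cov}(W[g],W[h])=K[g^{-1}h],\qquad K=zz^* .$$

Consequently,

$$F(z)=\tau\,u_K(\mu_z/\tau),\qquad u_K(\mu):=\mathbb E\max_g(\mu[g]+W[g]).\tag{3.1}$$

Adding one independent standard normal variable to all entries of $W$ does not change $u_K$. The resulting vector has a positive Gaussian density $p_K$ on $\mathbb R^G$. Since $u_K(\mu)=\int\max_gy[g]\,p_K(y-\mu)\,dy$, the function $u_K(\mu)$ is jointly real analytic in $K$ and $\mu$. It is also convex in $\mu$.

Suppose that $K$ is central in $\mathbb R[G]$, as it always is for abelian $G$. Since $K^*=K$, the law of $W$ is then invariant under left translation, right translation and inversion of the index. The same holds for $u_K$.

For $S\subset G$, define the density of a tie for the maximum among the shifts in $S$ by

$$w_S=\int_{\mathbb R}\int_{(-\infty,t]^{G\setminus S}}p_K(y)\big|_{y[g]=t\text{ for }g\in S}\ \prod_{j\notin S}dy[j]\ dt>0 .$$

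Let $\mathbb E_S$ denote the average over $S$, and let $\kappa_S(\varphi_1,\varphi_2,\varphi_3)=\mathbb E_S\prod_{j}(\varphi_j-\mathbb E_S\varphi_j)$. We extend all multilinear forms complex-linearly.

**Lemma 3.1.** *If $K$ is central, then*

$$D^2u_K(0)[\mu,\mu]=\sum_{\{g,h\}}w_{\{g,h\}}(\mu[g]-\mu[h])^2,\qquad D^3u_K(0)=\frac{27}2\sum_{|S|=3}w_S\,\kappa_S .$$

The first formula is standard and appears, for instance, in the theory of Gaussian partitions [11].

*Proof.* Write $\mu_g=\mu[g]$. The derivative $\partial_gu_K(\mu)$ is the probability that $g$ is the maximizer. It is the integral of $p_K$ over $y[g]=t\in\mathbb R$ and $y[j]\le t+\mu_g-\mu_j$ for $j\ne g$. Differentiating the limits of integration gives, for distinct $g,h,l$,

$$\partial_g\partial_hu_K(0)=-w_{\{g,h\}},\qquad \partial_g\partial_h\partial_lu_K(0)=w_{\{g,h,l\}} .$$

Adding a constant to $\mu$ adds the same constant to $u_K(\mu)$. Hence the rows of the Hessian sum to zero, which proves the first formula.

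For the second, consider the cubic form

$$Q(\mu)=D^3u_K(0)[\mu,\mu,\mu]-\tfrac{27}{2}\sum_{|S|=3}w_S\kappa_S(\mu,\mu,\mu).$$

For $S=\{g,h,l\}$, the coefficient of $\mu_g\mu_h\mu_l$ is $6w_S$ in the first term and $4/9$ in $\kappa_S(\mu,\mu,\mu)$. These monomials therefore cancel, and

$$Q=\sum_g\alpha_g\mu_g^3+\sum_{g\ne h}\beta_{gh}\mu_g^2\mu_h .$$

The form $Q$ is unchanged when a constant is added to $\mu$, so $\sum_j\partial_jQ=0$. Comparing coefficients gives

$$\beta_{gh}+\beta_{hg}=0,\qquad 3\alpha_g+\sum_{h\neq g}\beta_{gh}=0 .$$

The permutation $j\mapsto gj^{-1}h$ exchanges $g$ and $h$. It preserves the law of $W$, and hence $Q$. Thus $\beta_{gh}=\beta_{hg}$, and $Q=0$. ∎

Individual cumulants $\kappa_S$ can have either sign. On a triple of characters with product one, however, their real parts are Gram determinants.

**Proposition 3.2.** *Let $K$ be central, and let $\chi_1,\chi_2,\chi_3$ be nontrivial one-dimensional characters of $G$ with $\chi_1\chi_2\chi_3=1$. Let $M_S$ be the matrix with rows $(1,\chi_1(g),\overline{\chi_2(g)})$, $g\in S$. Then*

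$$T_{\chi_1\chi_2\chi_3}:=D^3u_K(0)[\chi_1,\chi_2,\chi_3]=\frac12\sum_{|S|=3}w_S\,|\det M_S|^2>0 .$$

*Proof.* Inversion conjugates the characters and preserves $u_K$, so $T_{\chi_1\chi_2\chi_3}$ is real. Fix $S$ and put $m_j=\mathbb E_S\chi_j$. The product of any two of the characters is the conjugate of the third. Hence

$$\operatorname{Re}\kappa_S(\chi_1,\chi_2,\chi_3)=1-\sum_j|m_j|^2+2\operatorname{Re}(m_1m_2m_3)=\det\begin{pmatrix}1&m_1&\overline{m_2}\\ \overline{m_1}&1&m_3\\ m_2&\overline{m_3}&1\end{pmatrix}.$$

This matrix is $\frac13M_S^*M_S$, so its determinant is $|\det M_S|^2/27$. Lemma 3.1 now gives the identity. The characters $1,\chi_1,\overline{\chi_2}$ are distinct and thus linearly independent. Therefore some $M_S$ is invertible, and the sum is positive. ∎

### 3.2. Low-SNR Regime

Let $G$ be abelian and put $b_\chi=|\hat x[\chi]|$. The algorithm uses estimated magnitudes, so we allow the template to have other magnitudes $a_\chi=a_{\bar\chi}>0$. Define $z(a,\theta)\in V$ by

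$$\widehat{z(a,\theta)}[\chi]=a_\chi e^{i\theta_\chi}\,\hat x[\chi]/b_\chi\qquad(\chi\ne1),$$

where $\theta_\chi\in\mathbb R/2\pi\mathbb Z$ and $\theta_{\bar\chi}=-\theta_\chi$. Thus $x=z(b,0)$. A real character has $\theta_\chi\in\{0,\pi\}$. As local coordinates we take one angle from each conjugate pair of non-real characters.

**Theorem 3.3.** *Let $G$ be abelian and $\Lambda\ge1$. There are $c,C,\tau_0>0$, depending only on $G$ and $\Lambda$, with the following property. If $\tau\ge\tau_0$ and $a_\chi,b_\chi\in[(2\Lambda)^{-1},2\Lambda]$ for all $\chi\ne1$, then*

$$f(\theta):=\tau^2\big[\mathcal L(z(a,\theta);x,\tau)-\mathcal L(z(a,0);x,\tau)\big]$$

*satisfies $\|f\|_{C^2}\le C$, $\nabla f(0)=0$, and $\nabla^2f(\theta)\succeq cI$ for $\|\theta\|\le c$. Furthermore, for all $\theta$,*

$$c\,d\big(z(a,\theta),z(a,0)\big)^2\le f(\theta)\le C\,d\big(z(a,\theta),z(a,0)\big)^2 .\tag{3.2}$$

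*In particular, taking $a=b$, MCA is consistent at $(x,\tau)$.*

*Proof.* For $z=z(a,\theta)$, the element $K=zz^*$ depends only on $a$, while

$$\mu_z=\sum_{\chi\ne1}a_\chi b_\chi e^{-i\theta_\chi}\chi .\tag{3.3}$$

By translation invariance, $D^ku_K(0)[\chi_1,\dots,\chi_k]$ vanishes unless $\chi_1\cdots\chi_k=1$. The Taylor terms of $u_K(\mu_z/\tau)$ of order at most two are therefore independent of $\theta$. Taylor's formula with integral remainder, applied to (3.1), gives $\|f-f_0\|_{C^2}\le C/\tau$, where

$$f_0(\theta)=\frac16\sum_{\substack{\chi_1\chi_2\chi_3=1\\ \chi_j\ne1}}T_{\chi_1\chi_2\chi_3}\Big(\prod_{j=1}^3a_{\chi_j}b_{\chi_j}\Big)\big(1-\cos(\theta_{\chi_1}+\theta_{\chi_2}+\theta_{\chi_3})\big).$$

All the weights are positive by Proposition 3.2. Set $\theta_1=0$ for the trivial character. Then $f_0(\theta)=0$ exactly when $\chi\mapsto e^{i\theta_\chi}$ is a homomorphism. By duality, this means that $e^{i\theta_\chi}=\overline{\chi(g)}$ for some $g$, that is, $z(a,\theta)=g\,z(a,0)$. Let $\Gamma$ be this finite set of phases.

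A null vector of the Hessian of $f_0$ at a point of $\Gamma$ is a homomorphism from the character group to $\mathbb R$, and so it is zero. The parameters $(a,b)$ range over a compact set. Hence $\nabla^2f_0\succeq cI$ on balls of a fixed radius around $\Gamma$, and $f_0\ge c$ outside these balls. For large $\tau$, both bounds hold for $f$ with $c/2$ in place of $c$.

Replacing $\theta$ by $-\theta$ replaces $\mu_z[g]$ by $\mu_z[g^{-1}]$, so $f$ is even. It is also invariant under translation by $\Gamma$. Thus $f$ and $\nabla f$ vanish on $\Gamma$ for every $\tau$. Taylor's formula now gives (3.2), because the distance from $\theta$ to $\Gamma$ is comparable to $d(z(a,\theta),z(a,0))$. ∎

### 3.3. The Critical Point at a Fixed Noise Level

The next theorem disproves the conjecture in [1, Section 3.2]. Since the counterexamples form an open set, restricting to generic signals does not restore it. Write $\chi_m(g)=e^{2\pi img/L}$ for the characters of $\mathbb Z_L$.

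**Theorem 3.4.** *For every $\tau>0$, there are integers $m$ and $L_0$ such that the following holds for $G=\mathbb Z_L$ with $L\ge L_0$. There is an open set $\mathcal U\subset V^\times$, containing signals of norm one, such that for $x\in\mathcal U$, rotating $\hat x[\chi_{\pm m}]$ by $e^{\pm i\alpha}$ with any $\alpha\notin2\pi\mathbb Z$ strictly decreases $\mathcal L(\cdot\,;x,\tau)$. In particular, $x$ is not a local minimizer on $\mathcal M_x$.*

For a signal $x$ with distinct shifts, let $\hat g$ maximize $\langle gx,x+\tau\epsilon\rangle$, and put

$$\gamma_m(x)=\mathbb E\,\chi_m(\hat g).$$

This is a Fourier coefficient of the law of the alignment error when the template is correct. It is real by inversion symmetry. It is continuous in $x$ because the maximizer is almost surely unique. In Appendix B we show that it can be negative.

**Lemma 3.5.** *For every $\tau>0$, there are $m$ and $L_0>2m$ such that, for each $L\ge L_0$, some unit vector $x\in V$ with distinct shifts has $\gamma_m(x)<0$.*

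*Proof of Theorem 3.4.* Let $\mathcal U=\{x\in V^\times:\gamma_m(x)<0\}$. This set is open, and it contains unit vectors by Lemma 3.5 and the density of $V^\times$. Let $x\in\mathcal U$ and let $z$ be the rotated signal. The gradient of $u_K$ at $\mu_x/\tau$ is the law of $\hat g$. By convexity of $u_K$ and (3.3),

$$F(z)-F(x)\ge\mathbb E\,(\mu_z-\mu_x)[\hat g]=2|\hat x[\chi_m]|^2(\cos\alpha-1)\gamma_m(x)>0 .\qquad∎$$

## 4. Reconstruction Algorithm

Let $G$ be abelian. MCA first estimates the Fourier magnitudes by

$$a_\chi^2=\max\Big\{\frac1N\sum_i|\hat\xi_i[\chi]|^2-\tau^2,\ 0\Big\}\qquad(\chi\ne1).$$

Let $\mathcal M_N\subset V$ be the set of signals with these magnitudes. Starting from $z_0\in\mathcal M_N$, it repeats

$$\hat z_{t+1}[\chi]=a_\chi\,\frac{\hat y_t[\chi]}{|\hat y_t[\chi]|},\qquad y_t=\bar\sigma(z_t;\mathcal X_N).$$

The same data are used for the magnitudes and in every iteration.

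**Theorem 4.1.** *Let $G$ be abelian, $\Lambda\ge1$ and $\eta\in(0,1)$. There are $c,C,\tau_0>0$, depending only on $G,\Lambda,\eta$, with the following property. Suppose that $\Lambda^{-1}\le|\hat x[\chi]|\le\Lambda$ for all $\chi\ne1$, that $\tau\ge\tau_0$, and that $N\ge C\tau^6$. Put $\delta_N=\tau^3/\sqrt N$. Then, with probability at least $1-\eta$:*

*(i) Every global minimizer $z$ of $\mathcal L(\cdot\,;\mathcal X_N)$ on $\mathcal M_N$ satisfies $d(z,x)\le C\delta_N$.*

*(ii) For every $z_0\in\mathcal M_N$ with $d(z_0,x)\le c$ and every $t\geq0$,*

$$d(z_t,x)\le C\big(e^{-ct/\tau^3}d(z_0,x)+\delta_N\big).$$

*(iii) For every $z_0\in\mathcal M_N$ and every $t\ge0$, we have $\|z_{t+1}-z_t\|\le C\tau^{-3}$.*

*(iv) Run MCA from $\lceil C\rceil$ independent uniform points of $\mathcal M_N$, for at least $C\tau^3\log(N/\tau^6)$ iterations each. The output $z$ with the smallest empirical loss satisfies $d(z,x)\le C\delta_N$.*

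*Proof.* Each $|\hat\xi_i[\chi]|^2$ has mean $b_\chi^2+\tau^2$ and variance at most $C\tau^4$. By Lemma 2.2 and Markov's inequality, with probability at least $1-\eta/2$,

$$D_N\le C\tau^{-2}\delta_N,\qquad \|a-b\|\le C\delta_N/\tau .\tag{4.1}$$

We work on this event. The hypothesis on $N$ lets us make $\delta_N$ as small as needed, so Theorem 3.3 applies to $a$ and $b$. Let $z^\circ=z(a,0)$. Then $\|z^\circ-x\|\le C\delta_N$.

*Proof of (i).* Let $z\in\mathcal M_N$ and $r=d(z,z^\circ)$. Combining (3.2), Lemma 2.2 and (4.1) gives

$$cr^2-C\delta_Nr\le\tau^2\big[\mathcal L(z;\mathcal X_N)-\mathcal L(z^\circ;\mathcal X_N)\big]\le Cr^2+C\delta_Nr .\tag{4.2}$$

At a minimizer, the middle term is nonpositive. Hence $r\le C\delta_N$.

*One step of the iteration.* Let $z=z(a,\theta)$, and let $\hat g$ maximize $\langle gz,x+\tau\epsilon\rangle$. The aligned observation has Fourier coefficients $\chi(\hat g)(\hat x[\chi]+\tau\hat\epsilon[\chi])$. We have

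$$\mathbb E\chi(\hat g)=Du_K(\mu_z/\tau)[\chi],\qquad \mathbb E\big[\hat\epsilon[\chi]\,W[h]\big]=\overline{\chi(h)}\hat z[\chi].$$

Now use the identity $\mathbb E[\langle v,\epsilon\rangle\varphi(\epsilon)]=\frac d{ds}\mathbb E\varphi(\epsilon+sv)|_{s=0}$, valid for bounded measurable $\varphi$. It yields

$$\widehat{\bar\sigma(z;x,\tau)}[\chi]=\hat x[\chi]\,\mathbb E\chi(\hat g)+\tau\hat z[\chi]\,D^2u_K(\mu_z/\tau)[\chi,\bar\chi].$$

By Lemma 3.1 and compactness,

$$\lambda_\chi:=D^2u_K(0)[\chi,\bar\chi]=\sum_{\{g,h\}}w_{\{g,h\}}|\chi(g)-\chi(h)|^2\in[c,C].$$

Positivity of $\lambda_\chi$ is the phase preservation under pure noise described in [1, 5].

Put $Q_\chi=\widehat{\bar\sigma(z;\mathcal X_N)}[\chi]/\hat z[\chi]$. One iteration replaces $\theta_\chi$ by $\theta_\chi^+=\theta_\chi+\arg Q_\chi$. The last two displays and (4.1) show that

$$Q_\chi=\tau\lambda_\chi+O(1).$$

Thus the iteration is well defined for large $\tau$, and it fixes the phases of real characters.

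For a non-real character, the identity $\nabla F=\bar\sigma(\cdot\,;x,\tau)$ gives

$$\partial_{\theta_\chi}F=2a_\chi^2\operatorname{Im}\big(\widehat{\bar\sigma(z;x,\tau)}[\chi]/\hat z[\chi]\big).$$

Since $\partial_{\theta_\chi}f=-\tau^2\partial_{\theta_\chi}F$, it follows from (4.1) that

$$\operatorname{Im}Q_\chi=-\tau^{-2}\Big(\frac{\partial_{\theta_\chi}f}{2a_\chi^2}+O(\delta_N)\Big).$$

Let $P$ be the diagonal matrix with entries $1/(2a_\chi^2\lambda_\chi)$. From $\arg Q_\chi=\arctan(\operatorname{Im}Q_\chi/\operatorname{Re}Q_\chi)$ we obtain, uniformly in $\theta$,

$$\theta^+=\theta-\tau^{-3}\big(P\nabla f(\theta)+e\big),\qquad\|e\|\le C\big(\delta_N+\|\nabla f(\theta)\|/\tau\big).\tag{4.3}$$

The gradient of $f$ is bounded, so this proves (iii).

*Proof of (ii).* Replacing $x$ by one of its shifts changes neither the model nor (4.1). We may therefore assume that the phases $\theta^{(0)}$ of $z_0$ satisfy $\|\theta^{(0)}\|\le Cd(z_0,x)$.

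In the ball given by Theorem 3.3, we have $\nabla f(\theta)=H\theta$, where $H=\int_0^1\nabla^2f(s\theta)\,ds$ satisfies $cI\preceq H\preceq CI$. Use the norm $\|\theta\|_*=\|P^{-1/2}\theta\|$. For large $\tau$, the symmetric matrix $I-\tau^{-3}P^{1/2}HP^{1/2}$ has its spectrum in $[0,1-c\tau^{-3}]$. After enlarging $\tau_0$ to absorb the term $\|\nabla f\|/\tau$, (4.3) gives

$$\|\theta^+\|_*\le(1-c\tau^{-3})\|\theta\|_*+C\tau^{-3}\delta_N .$$

If $\theta^{(0)}$ and $\delta_N$ are small enough, induction shows that the iterates stay in the ball and that

$$\|\theta^{(t)}\|_*\le e^{-ct/\tau^3}\|\theta^{(0)}\|_*+C\delta_N .$$

Together with $\|z^\circ-x\|\le C\delta_N$, this proves (ii).

*Proof of (iv).* A uniform point of $\mathcal M_N$ satisfies the hypothesis of (ii) with probability bounded below, independently of $\tau$ and $N$. For large $C$, one of the starts does so with probability at least $1-\eta/2$. That run ends within $C\delta_N$ of the orbit of $z^\circ$. For its output, the middle term of (4.2) is at most $C\delta_N^2$. The same bound then holds for the selected output, and the lower bound in (4.2) gives $r\le C\delta_N$. ∎

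**Remark 4.2.** By (iii), moving a fixed distance takes at least order $\tau^3$ iterations. The time scale in (ii) is therefore sharp. For $\mathbb Z_L$, one iteration of either MCA or EM costs $O(NL\log L)$, so the comparison with the $\tau^4$ bound of [8] also applies to running time. For fixed $L$, single-pass moment methods remain cheaper than both.

## 5. Noncommutative Groups and Cryo-EM

### 5.1. Classification of Finite Groups

The constraint fixes $z^*z$, but the law of the noise correlations is governed by $zz^*$. When these two products differ, the noise alone may favor some points of the phase manifold over others. This decides the question of consistency.

**Theorem 5.1.** *Let $G$ be a finite group of order at least three.*

*(a) If $G$ is abelian or isomorphic to $Q_8\times\mathbb Z_2^n$ for some $n\ge0$, then for every $x\in V^\times$, MCA is consistent at $(x,\tau)$ for all sufficiently large $\tau$.*

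*(b) For every other $G$, almost every $x\in V$ has the following property. For each $\tau_1>0$, there are only finitely many $\tau\ge\tau_1$ for which $x$ is a critical point of $\mathcal L(\cdot\,;x,\tau)$ on $\mathcal M_x$.*

The groups in (a) are those whose real group algebra is a product of division algebras. The same list arises in a different question about orbit polytopes [12].

To prove (b), we study the pure-noise score $\Psi(z)=\mathbb E\max_g\langle gz,\epsilon\rangle$, a Lipschitz function on $V$. If $A\in\mathbb R[G]$ and $A^*=-A$, then the curve $e^{tA}x$ stays in $\mathcal M_x$. We say that $A$ *changes* $\Psi$ if $t\mapsto\Psi(e^{tA}z)$ is nonconstant for some $z\in V$, regular or not.

**Lemma 5.2.** *If $A$ changes $\Psi$, then $\frac d{dt}\Psi(e^{tA}x)|_{t=0}\ne0$ for almost every $x\in V$.*

*Proof.* Let $\mathcal K$ be the open convex cone of elements $K=K^*$ of $V$ for which $y\mapsto yK$ is positive definite on $V$. The map $z\mapsto zz^*$ from $V^\times$ to $\mathcal K$ is a submersion. Indeed, its differential sends $\frac12S(z^*)^{-1}$ to $S$, for any $S=S^*$ in $V$.

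On $V^\times$ we have $\Psi(z)=\psi(zz^*)$, where $\psi(K)=u_K(0)$ is analytic. The derivative in the statement is therefore the value at $K=xx^*$ of the analytic function

$$K\mapsto\tfrac d{dt}\psi(e^{tA}Ke^{-tA})\big|_{t=0}.$$

If this function vanished identically, then $\Psi(e^{tA}z)$ would be constant in $t$ for all regular $z$, and by continuity for all $z$. So it does not, and its zero set is null because $\mathcal K$ is connected. The preimage of a null set under a submersion is null. ∎

**Lemma 5.3.** *If $G$ is not one of the groups in Theorem 5.1(a), then some $A=-A^*$ changes $\Psi$.*

*Proof.* For a subgroup $H$, write $P_H=|H|^{-1}\sum_{h\in H}h$.

*Case 1: some subgroup $H$ is not normal.* Choose $g_0$ with $Hg_0H\ne g_0H$. Comparing supports shows that $y=(1-P_H)g_0P_H$ is nonzero. Put $A=y-y^*$ and $z=P_H-P_G$. Then $Az=y$ and $P_Hy=0$.

The function $g\mapsto\langle gz,\epsilon\rangle$ is constant on each left coset of $H$. The function $g\mapsto\langle gy,\epsilon\rangle$ has average zero on each such coset, and almost surely it vanishes nowhere. Its maximum on each coset is therefore positive. Hence, for $t>0$,

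$$\Psi(z+ty)\ge\Psi(z)+t\,\mathbb E\min_{g}\max_{h\in H}\langle ghy,\epsilon\rangle=\Psi(z)+ct .$$

Since $e^{tA}z=z+ty+O(t^2)$, the element $A$ changes $\Psi$.

*Case 2: every subgroup is normal.* By Dedekind's theorem [13, Theorem 12.5.4], a finite nonabelian group with this property is the product of $Q_8\times\mathbb Z_2^n$ and an abelian group of odd order. The last factor is nontrivial here, so $G$ has a quotient $Q_8\times\mathbb Z_p$ with $p$ an odd prime.

Represent this quotient on $\mathbb C^2$. Let $Q_8$ act as the usual subgroup of $\mathrm{SU}(2)$ containing $\operatorname{diag}(i,-i)$, and let $\mathbb Z_p$ act by scalar $p$th roots of unity. Call the resulting representation $\varrho$. Its real span contains the quaternions and a non-real scalar, so it is the algebra of all complex $2\times2$ matrices. Two facts follow.

- Every element of $\mathrm U(2)$ equals $e^{\varrho(A)}$ for some $A=-A^*$.
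- The representation is irreducible over $\mathbb R$, so there is an equivariant real-linear isometry $\iota\colon\mathbb C^2\to V$.

The elements with diagonal $\varrho(g)$ form a subgroup $H$ of index two. Let $\chi\in V$ be the sign character with kernel $H$. It is orthogonal to $\iota(\mathbb C^2)$, and $A\chi=0$ whenever $A^*=-A$.

Suppose that no $A$ changes $\Psi$. Then, for each $s$, the value $\Psi(\chi+s\,\iota v)$ is the same for all unit vectors $v$. At $s=0$ the maximizers form one coset of $H$, which is independent of the noise in $\iota(\mathbb C^2)$. The right derivative at $s=0$ is therefore

$$\omega(v)=\mathbb E\max_{h\in H}\langle\varrho(h)v,\epsilon'\rangle,$$

where $\epsilon'$ is standard Gaussian in $\mathbb C^2=\mathbb R^4$ and the inner product is real. So $\omega$ is constant on the unit sphere.

The $H$-orbit of $(1,0)$ lies in one complex line, which gives $\omega(1,0)\le\sqrt{\pi/2}$. The $H$-orbit of $v=(1,1)/\sqrt2$ consists of two regular $2p$-gons in orthogonal complex lines. If $R_1,R_2$ are the norms of independent standard planar Gaussian vectors, then

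$$\omega(v)\ge\cos\Big(\frac\pi{2p}\Big)\,\mathbb E\max(R_1,R_2)\ge\frac{\sqrt3}2\Big(2-\frac1{\sqrt2}\Big)\sqrt{\frac\pi2}>\sqrt{\frac\pi2}.$$

This is a contradiction. ∎

*Proof of Theorem 5.1.* Part (a) is Theorem 3.3 for abelian groups. The remaining groups in (a) are treated in Appendix C.

For (b), take $A$ from Lemma 5.3 and a regular $x$ outside the null set of Lemma 5.2. Rescaling and a Gaussian change of measure give

$$\tfrac d{dt}F(e^{tA}x)\big|_{t=0}=\langle Ax,\bar\sigma(x;x,\tau)\rangle=\tau J(1/\tau),$$

where

$$J(s)=\mathbb E\big[\langle Ax,\sigma(x;\epsilon)\rangle\,e^{s\langle x,\epsilon\rangle-s^2\|x\|^2/2}\big].$$

The function $J$ is entire, and $J(0)=\frac d{dt}\Psi(e^{tA}x)|_{t=0}\ne0$. It therefore has only finitely many zeros in $[0,1/\tau_1]$. ∎

### 5.2. Cryo-EM

We model a volume by its Fourier transform, written in real form, on $R$ concentric spheres. Each sphere carries spherical harmonics of degree at most $B$. The coefficients in an orthonormal basis form a real $(B+1)^2\times R$ matrix $X$, on which $\mathrm O(3)$ acts from the left.

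Let $\Pi$ be restriction to the equator, expressed in an orthonormal basis of trigonometric polynomials of degree at most $B$. By the Fourier slice theorem, an image has the form $\xi=\Pi gX+\tau\mathcal E$. Here $g$ is uniform in $\mathrm{SO}(3)$, and $\mathcal E$ is an independent standard Gaussian matrix.

The first two moments determine $X$ up to one orthogonal matrix in each positive degree [14]. The phase manifold and the loss are thus

$$\mathcal M_X=\{(1\oplus O_1\oplus\dots\oplus O_B)X: O_\ell\in\mathrm O(2\ell+1)\},\qquad \mathcal L(Z;X,\tau)=\tfrac12\mathbb E\min_{g\in \mathrm{SO}(3)}\|\xi-\Pi gZ\|^2 .$$

This is the direct combination of the two ingredients suggested in [1].

**Theorem 5.4.** *Let $B\ge2$ and $R\ge1$. There is a nonempty open set $\mathcal U$ of volumes with the following property. For each $X\in\mathcal U$, there are $c,\tau_0>0$ such that, for all $\tau\ge\tau_0$, every global minimizer of $\mathcal L(\cdot\,;X,\tau)$ on $\mathcal M_X$ has distance at least $c$ from the orbit $\mathrm O(3)X$. If $R\ge(B+1)^2$, then $\mathcal U$ has full measure.*

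*Proof.* Put $\Psi(Z)=\mathbb E\max_{g\in\mathrm{SO}(3)}\langle\Pi gZ,\mathcal E\rangle$. This function is continuous. It is invariant under all of $\mathrm O(3)$, because reflection in the equatorial plane does not affect $\Pi$. Expanding the square gives, uniformly over $Z\in\mathcal M_X$,

$$\mathcal L(Z;X,\tau)=\tfrac12\mathbb E\|\xi\|^2-\tau\Psi(Z)+O(1).$$

Every minimizer therefore satisfies $\Psi(Z)\ge\max_{\mathcal M_X}\Psi-O(1/\tau)$. The conclusion follows for all $X$ in the open set

$$\mathcal U=\{X:\Psi(X)<\max\nolimits_{\mathcal M_X}\Psi\}.$$

To see that $\mathcal U$ is nonempty, let $Z_S$ equal the degree-two harmonic $y\mapsto y^\top Sy$ on one sphere and zero on the others. Here $S$ is symmetric and traceless. Then $\langle\Pi gZ_S,\mathcal E\rangle=\operatorname{tr}(gSg^\top M)$ for a centered Gaussian symmetric matrix $M$, which is almost surely not scalar.

The maximum over $g$ is $\sum_j\lambda_j(S)\lambda_j(M)$, with eigenvalues in decreasing order. Since $M$ and $-M$ have the same law,

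$$\Psi(Z_S)=\big(\lambda_1(S)-\lambda_3(S)\big)\,\mathbb E\lambda_1(M),\qquad\mathbb E\lambda_1(M)>0 .$$

The matrices $\operatorname{diag}(2,-1,-1)/\sqrt6$ and $\operatorname{diag}(1,0,-1)/\sqrt2$ give harmonics of equal norm. These are related by an element $e^A$ of $\mathrm{SO}(5)$ acting in degree two. The eigenvalue spreads are $3/\sqrt6<\sqrt2$, so the first volume lies in $\mathcal U$.

Finally, let $R\ge(B+1)^2$. We have $\langle\Pi gZ,\mathcal E\rangle=\operatorname{tr}(\Pi gZ\mathcal E^\top)$, and $Z\mathcal E^\top$ has independent $\mathcal N(0,ZZ^\top)$ columns. Thus $\Psi(Z)=\psi(ZZ^\top)$, with $\psi$ analytic on the positive definite cone. Matrices of full row rank form a dense set of full measure, on which $Z\mapsto ZZ^\top$ is a submersion. The skew matrix $A$ above changes $\Psi$, so the proof of Lemma 5.2 applies. Almost every $X$ is therefore not a critical point of $\Psi$ on $\mathcal M_X$, and lies in $\mathcal U$. ∎

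## 6. Conclusion and Outlook

For abelian groups, fixing the power spectrum makes every term of the high-noise loss up to second order independent of the phases. The third-order term is a positively weighted bispectrum misfit. For regular signals at high noise, this makes MCA rate-optimal for cyclic shifts and locally faster than EM, although its individual shift estimates are nearly uninformative. The positivity does not extend to all noise levels. For finite groups outside the list in Theorem 5.1(a), the noise already biases the leading term.

Several questions remain. We have not tracked the dependence of the constants on $L$, and this includes the number of random starts. Our consistency results do not cover signals with vanishing Fourier coefficients. We also do not know the smallest length at which the conclusion of Theorem 3.4 holds, or whether the failure in Theorem 5.4 is generic with fewer shells.

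## Appendix A. Proof of Lemma 2.2

We use the following standard maximal inequality [15, Lemma 2.6.18 and Theorems 2.6.7 and 2.14.1]. If $\mathcal A$ is a measurable class of sets of finite VC dimension and $\varphi(\xi_1)$ is square integrable, then

$$\mathbb E\sup_{A\in\mathcal A}\Big|\frac1N\sum_i(\varphi\mathbf 1_A)(\xi_i)-\mathbb E(\varphi\mathbf 1_A)(\xi_1)\Big|\le C\sqrt{\frac{\mathbb E\varphi(\xi_1)^2}{N}},$$

where $C$ depends only on the VC dimension.

For $z\in V^\times$, let $C_g(z)$ be the cone of vectors $y$ for which $g$ is the unique maximizer of $\langle gz,y\rangle$. Let $\Delta_z$ be the complement of the union of these cones. It has Lebesgue measure zero. All these sets are Boolean combinations of at most $L^2$ half-spaces, so they form a semialgebraic family whose VC dimension is bounded in terms of $L$.

However ties are broken,

$$\Big\|\bar\sigma(z;\mathcal X_N)-\frac1N\sum_i\sum_gg^{-1}\xi_i\,\mathbf 1_{C_g(z)}(\xi_i)\Big\|\le\frac1N\sum_i\|\xi_i\|\,\mathbf 1_{\Delta_z}(\xi_i).$$

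The double sum, with its factor $1/N$, has mean $\bar\sigma(z;x,\tau)$. The right-hand side has mean zero. Applying the maximal inequality to the coordinate functions and to $\varphi(y)=\|y\|$ gives the bound on $\mathbb ED_N$.

The function $F_N-F$ is Lipschitz on $V$. Almost everywhere, its gradient is the projection of $\bar\sigma(z;\mathcal X_N)-\bar\sigma(z;x,\tau)$ onto $V$. Its Lipschitz constant is therefore at most $D_N$. It is also invariant under shifts, which gives the second claim. ∎

## Appendix B. Proof of Lemma 3.5

Fix $\tau$. Constants in this appendix depend only on $\tau$. For a large integer $k$, put

$$m=2k-1,\qquad\beta=k^{-4},\qquad\nu=(1+\beta^2)^{-1/2},\qquad s=\nu/\tau\in[1/(2\tau),1/\tau].$$

For $L>2m$, define $x$ by $\hat x[\chi_{\pm1}]=\nu/\sqrt2$ and $\hat x[\chi_{\pm k}]=\nu\beta/\sqrt2$, with all other coefficients zero. It has norm one and distinct shifts.

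*Reduction to the circle.* For $\xi=x+\tau\epsilon$, write $\sqrt2\,\hat\xi[\chi_1]/\tau=Re^{-iU}$ and $\sqrt2\,\hat\xi[\chi_k]/\tau=re^{-iU'}$. These are independent planar Gaussian vectors with identity covariance and means $s$ and $s\beta$. Their law does not depend on $L$. With $t=2\pi g/L$,

$$\langle gx,\xi\rangle=\nu\tau\big[R\cos(t-U)+\beta r\cos(kt-U')\big].$$

The maximum over the whole circle is the support function of an embedded curve in $\mathbb R^4$. A support function is differentiable almost everywhere, so the maximizer $\hat t$ is almost surely unique. The maximizers on the grids converge to it, and $\gamma_m(x)\to\mathbb Ee^{im\hat t}$ as $L\to\infty$. It suffices to show that this real number is negative for large $k$.

*A series for the limit.* Put $\phi=U'-kU$ and $\rho=\beta r/R$. Then $\hat t=U+T(\rho,\phi)$, where $T$ maximizes $\cos t+\rho\cos(kt-\phi)$.

Let $\mathbb E_0$ refer to the law in which both Gaussian vectors have mean zero. Under it, $R,r,U,\phi$ are independent, the angles are uniform, and $R,r$ have density $ye^{-y^2/2}$. The true law has relative density proportional to $e^{sR\cos U+s\beta r\cos U'}$.

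Expand $e^{y\cos U'}=\sum_jI_j(y)e^{-ijU'}$ in modified Bessel functions and integrate over the angles. This shows that $\mathbb Ee^{im\hat t}$ is a positive multiple of

$$\sum_{j\in\mathbb Z}\mathbb E_0\big[I_j(s\beta r)\,I_{m-jk}(sR)\,A_j(\rho)\big],\qquad A_j(\rho)=\frac1{2\pi}\int_0^{2\pi}e^{imT(\rho,\phi)-ij\phi}\,d\phi .\tag{B.1}$$

Clearly $|A_j|\le1$. We use the following standard facts for $y>0$ and $n\ge0$. We have $I_{-n}=I_n$ and $\sum_jI_j(y)=e^y$, the sequence $I_n(y)$ decreases in $n$, and

$$\frac{(y/2)^n}{n!}\le I_n(y)\le\frac{(y/2)^n}{n!}\,e^y .$$

*The terms with $j\ne2$.* Here $|m-jk|\ge k-1$. By Cauchy–Schwarz and $\mathbb E_0R^{2n}=2^nn!$, their total absolute value is at most

$$\mathbb E_0\big[e^{sr}I_{k-1}(sR)\big]\le C^k/\sqrt{(k-1)!}\,.$$

*The sign of $A_2$.* Suppose that $\rho\le1/(4k^2)$. Any maximizer satisfies $\cos T\ge1-2\rho\geq 1/2$, and the objective is strictly concave on $|t|\le\pi/3$. So $T$ is the unique solution in this interval of $\sin T=\rho k\sin(\phi-kT)$. We may therefore parametrize

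$$T=\arcsin(\rho k\sin\vartheta),\qquad\phi=\vartheta+kT .$$

The map $\vartheta\mapsto\phi$ is a diffeomorphism of the circle, because $k|T'(\vartheta)|<1$.

Now $mT-2\phi=-T-2\vartheta$, and $\int_0^{2\pi}(T'+2)e^{-iT-2i\vartheta}d\vartheta=0$. Hence

$$A_2(\rho)=\frac1{2\pi}\int_0^{2\pi}e^{-iT-2i\vartheta}(1+kT')\,d\vartheta=-\frac m{2\pi}\int_0^{2\pi}\sqrt{1-\rho^2k^2\sin^2\vartheta}\,\cos2\vartheta\,d\vartheta .$$

Integration by parts gives

$$A_2(\rho)=-\frac{m\rho^2k^2}{8\pi}\int_0^{2\pi}\frac{\sin^22\vartheta}{\sqrt{1-\rho^2k^2\sin^2\vartheta}}\,d\vartheta\le-\frac{m\rho^2k^2}8 .$$

*The term with $j=2$.* This term is $\mathbb E_0[I_2(s\beta r)I_1(sR)A_2(\rho)]$. Its integrand is nonpositive on the event $\rho\le1/(4k^2)$. For $k\ge3$, that event contains $\{1\le r,R\le2\}$, which contributes at most

$$-c\,\beta^2\cdot k^3\beta^2=-ck^{-13}.$$

On the complementary event we have $R<4k^2\beta r\le r$, and the integrand is at most $C\beta^2r^2Re^{2sr}$ in absolute value. Since $\mathbb E_0[R\mathbf 1_{R<y}]\le y^3/3$, this event contributes at most $C\beta^2(k^2\beta)^3=Ck^{-14}$ in absolute value.

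Altogether, the sum (B.1) is at most

$$-ck^{-13}+Ck^{-14}+C^k/\sqrt{(k-1)!}\,,$$

which is negative for large $k$. ∎

## Appendix C. Proof of Theorem 5.1(a) for $Q_8\times\mathbb Z_2^n$

Write $g=(q,y)$, with $q\in Q_8\subset\mathbb H$ and $y\in\mathbb Z_2^n$. For $e\in\{1,\mathbf i,\mathbf j,\mathbf k\}$, define a character $\chi_e$ of $Q_8$ by $qeq^{-1}=\chi_e(q)e$. The irreducible real representations of $G$ are the sign characters $\chi_e\otimes\alpha$ and the quaternionic representations $\varrho_\alpha(g)=\alpha(y)q$. Here $\alpha$ runs over the characters of $\mathbb Z_2^n$.

These representations identify $\mathbb R[G]$ with a product of copies of $\mathbb R$ and $\mathbb H$, with $*$ acting by conjugation. Hence $zz^*=z^*z=K$ is central and constant on $\mathcal M_x$.

Put $\varphi_{\alpha,v}(g)=\langle\varrho_\alpha(g),v\rangle$ for $v\in\mathbb H$. By Fourier inversion, $z\mapsto\mu_z=xz^*$ identifies $\mathcal M_x$ with the set of vectors

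$$\mu=\sum_{\chi\ne1}p_\chi s_\chi\,\chi+\sum_\alpha p_\alpha\varphi_{\alpha,v_\alpha},\qquad s_\chi=\pm1,\quad|v_\alpha|=1 .$$

The numbers $p_\chi,p_\alpha$ are fixed and positive, and $x$ corresponds to $s_\chi=v_\alpha=1$.

The linear Taylor term of $u_K$ vanishes on $V$. Each irreducible real representation occurs at most once in $V$. By Schur's lemma, the quadratic term is thus a combination of the squared norms of the components, and so it is constant on $\mathcal M_x$.

*The cubic term.* Let $T=D^3u_K(0)$. Invariance under $-1\in Q_8$ removes all terms with an odd number of quaternionic arguments. Terms with three sign characters are covered by Proposition 3.2. It remains to consider, for $\chi\neq1$,

$$\mathsf b(v,v')=T[\chi,\varphi_{\alpha,v},\varphi_{\beta,v'}].$$

By invariance under $\mathbb Z_2^n$, this form vanishes unless $\chi=\chi_e\otimes\alpha\beta$ for some $e$. In that case, left and right invariance give

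$$\mathsf b(qv,qv')=\mathsf b(vq,v'q)=\chi_e(q)\,\mathsf b(v,v')\qquad(q\in Q_8).$$

The sixteen forms $\langle v,e_1v'e_2^{-1}\rangle$, with $e_1,e_2\in\{1,\mathbf i,\mathbf j,\mathbf k\}$, are a basis of the bilinear forms on $\mathbb H$. The two actions multiply them by $\chi_{e_1}(q)$ and $\chi_{e_2}(q)$, respectively. Therefore $\mathsf b(v,v')=t\langle v,ev'e^{-1}\rangle$ for a real number $t$.

We claim that $t>0$. For $e'\in\{1,\mathbf i,\mathbf j,\mathbf k\}$, we have $\mathsf b(e',e')=t\chi_e(e')$ and the pointwise identity $\chi\varphi_{\alpha,e'}=\chi_e(e')\varphi_{\beta,e'}$. So Lemma 3.1 gives

$$4t=\frac{27}2\sum_{|S|=3}w_S\sum_{e'}\kappa_S(\chi,\varphi_{\alpha,e'},\chi\varphi_{\alpha,e'}).$$

If $\chi$ is constant on $S$, the cumulants vanish. Otherwise, write $S=\{g,h,l\}$ with $\chi(g)=\chi(h)=-\chi(l)$. For any real function $\varphi$, direct expansion gives

$$27\,\kappa_S(\chi,\varphi,\chi\varphi)=2\varphi(g)^2+2\varphi(h)^2+4\varphi(l)^2-8\varphi(g)\varphi(h).$$

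Summing over $\varphi=\varphi_{\alpha,e'}$ yields $8-8\langle\varrho_\alpha(g),\varrho_\alpha(h)\rangle\ge0$. This is positive when $g$ and $h$ differ by $-1\in Q_8$, and such a triple exists because $\chi\neq1$. This proves the claim.

*The maximizers.* We have shown that $T[\mu,\mu,\mu]$ is a combination, with strictly positive weights, of all the terms

$$s_{\chi_1}s_{\chi_2}s_{\chi_3}\quad(\chi_1\chi_2\chi_3=1,\ \chi_j\ne1),\qquad s_\chi\langle v_\alpha,ev_\beta e^{-1}\rangle\quad(\chi=\chi_e\otimes\alpha\beta\ne1).$$

Each term is at most one, with equality at $x$. At any maximizer, $\chi\mapsto s_\chi$ is therefore multiplicative, and a shift makes every $s_\chi$ equal to one.

On the component where all $s_\chi=1$, the deficit from the maximum is a positive combination of the squares $|v_\alpha-ev_\beta e^{-1}|^2$ with $e\ne1$ or $\alpha\ne\beta$. As a quadratic form in $(v_\alpha)$, its kernel consists of the tuples whose entries all equal one real number. The maximizers are thus exactly the shifts of $x$. They are nondegenerate, because tangent vectors at $x$ have imaginary entries.

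Finally, inversion preserves $u_K$ and conjugates each $v_\alpha$. It fixes $x$ and acts as minus the identity on the tangent space there. So $x$ and its shifts are critical points of the loss for every $\tau$. As $\tau\to\infty$, the function $\tau^2[\mathcal L(z;x,\tau)-\mathcal L(x;x,\tau)]$ converges in $C^2(\mathcal M_x)$ to

$$\tfrac16\big(T[\mu_x,\mu_x,\mu_x]-T[\mu_z,\mu_z,\mu_z]\big).$$

The last two paragraphs of the proof of Theorem 3.3 now give consistency for all large $\tau$. ∎
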